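# Location-scale Gamma mixtures with many components: a jump in the minimax rate at the exponential kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax estimation, under the Wasserstein distance $W_1$, of the mixing measure in a mixture of at most $k$ shifted Gamma densities. The shape $a$ is known. Locations and rates range over a compact rectangle, with no separation condition and no lower bound on the weights. Write rates in the sample size $n$ as $n^{-1/(2r)}$. For the location-exponential kernel, $a=1$, Ho and Nguyen (2015) stated that no polynomial rate is possible. We show that the minimax rate is polynomial, with $r=2k-1$. This value is exceptional. For every $a\ne1$ and all large $k$ we construct mixtures that force $r\ge 4k-O(k^{2/3})$. For $a=2$ the exponent $4k-\lfloor2\sqrt k\rfloor$ is attainable, so there the constant 4 is sharp and the optimal exponent is not an affine function of $k$. When $a$ is large and $k$ is large depending on $a$, we prove $r\ge(6-O(a^{-1/3}))k$, a slower rate than for location-scale Gaussian mixtures. Explicit polynomial upper bounds on the risk are given for every $a>0$.

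## 1 Introduction

The rate at which the parameters of a finite mixture can be estimated depends on how nearly two different mixtures can cancel. Following Chen (1995) and Nguyen (2013), this is measured by comparing a distance between mixture densities with a Wasserstein distance between mixing measures. For scalar parameters and kernels that are strongly identifiable to high order, Heinrich and Kahn (2018) showed that the minimax rate with $k$ components is $n^{-1/(4k-2)}$; see also Wu and Yang (2020).

Ho and Nguyen (2015) studied kernels with several types of parameters, where differential identities create further cancellations. Their Gaussian example is now well understood. Zhang and Zhang (2026) proved their conjecture on the over-fitted exponent. The minimax rate for location-scale Gaussian mixtures is $n^{-1/(8k-4)}$: see Hardt and Price (2015) for two components, and Nguyen et al. (2026) and arXiv:2612.49006 for general $k$.

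Ho and Nguyen also introduced a location extension of the Gamma family. They analyzed its member of shape one and concluded, in their Theorem 4.4, that it admits no polynomial inverse bound. Two general theories bear on this model. Wei and Nguyen (2022) allow kernels that are not everywhere differentiable, but work near a fixed mixing measure. The moment method of Belkin and Sinha (2010) gives polynomial bounds with unspecified exponents. We know of no earlier determination of the minimax exponent for a shifted Gamma kernel with unknown location and scale, and of no valid lower bound beyond that of Heinrich and Kahn.

**Setting.** Fix $a>0$ and let
$$f(x|\theta,b)=\frac{b^a}{\Gamma(a)}(x-\theta)_+^{a-1}e^{-b(x-\theta)},\qquad(\theta,b)\in\Theta=[\theta_-,\theta_+]\times[b_-,b_+].$$
Here $\theta_-<\theta_+$, $0<b_-<b_+$, and $y_+^{a-1}$ means $y^{a-1}1(y>0)$. Let $\mathcal O_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms, and put $p_G=\int f(\cdot|\theta,b)\,dG$. For $n$ independent observations from $p_G$, the minimax risk is
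$$R_n=\inf_{\widehat G}\sup_{G\in\mathcal O_k}E_G\,W_1(\widehat G,G).$$

**The location-exponential class.** For $a=1$ we prove $R_n\asymp n^{-1/(4k-2)}$. Thus Theorem 4.4 of Ho and Nguyen (2015) is incorrect, and the unknown locations cost nothing in the minimax rate.

**Other shapes.** Our main result is that, for large $k$, no other shape has this property. However close $a\neq1$ is to $1$, the exponent is at least twice as large, up to lower-order terms in $k$. For large shapes it is nearly three times as large or more. It then exceeds the Gaussian exponent $4k-2$, although the standardized kernel tends to the Gaussian as $a\to\infty$.

| Shape | Range of $k$ for the lower bound | $R_n\gtrsim n^{-1/(2r)}$ with $r=$ | $R_n\lesssim n^{-1/(2r)}$ with $r=$ |
|---|---|---|---|
| $a=1$ | all $k$ | $2k-1$ | $2k-1$ |
| $a=2$ | large | $4k-Ck^{2/3}$ | $4k-\lfloor2\sqrt k\rfloor$ |
| integer $a\ge3$ | large | $4k-Ck^{2/3}$ | $a(2k-1)$ |
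| non-integer $a$ | large | $4k-Ck^{2/3}$ | $2k(2k+a+1)$ |
| large $a$ | large, depending on $a$ | $(6-Ca^{-1/3})k$ | as above |
| $a>2$, $a\ne8$ | $k=2$ | $\min(2+a/2,\,6)$ | as above |

*Table 1. Summary of results. The constant $C$ is absolute. The upper bounds hold for all $k$.*

**Key proof ideas.** When $a\ne1$, small changes of location at two rates reproduce a continuous mixture over all the rates in between. A Gauss quadrature rule cancels this continuous mixture, removing two Taylor coefficients per atom instead of one. For large $a$, a second quadrature in the locations removes a third.

Cancellation alone does not give a lower bound, because the kernel is singular at its endpoint and the two measures must stay apart in $W_1$. Proposition 5.1 deals with both problems by adding two groups of atoms at separate scales. For the upper bounds we find a cluster of atoms that accounts for $W_1$, and recover its mass from local moments or from a contour integral.

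Several tools come from earlier work. Cluster decompositions of $W_1$ were used by Heinrich and Kahn (2018), and Gauss quadrature appears in the lower bounds of Wu and Yang (2020). Polynomials adapted to sign changes were used by Kalai, Moitra and Valiant (2010).

**Practical implications.** Error bounds for shifted exponential mixtures should not be extrapolated to nearby Gamma kernels. The jump at $a=1$ is proved only for large $k$, and we have not optimized the threshold. For $a>2$, $a\ne8$, however, the usual rate $n^{-1/6}$ already fails with two components.

**Paper organization.** Section 2 recalls how comparisons of distances give rates. Sections 3 and 4 state the upper and lower bounds. Section 5 contains the proofs.

**Notation.** We use the maximum norm on $\Theta$. The total variation and Hellinger distances are $V$ and $h$. The Kolmogorov distance is
$$K(G,G')=\sup_x\Big|\int_{-\infty}^x(p_G-p_{G'})\Big|\le V(p_G,p_{G'}).$$
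The total variation norm of a signed measure is $\|\nu\|$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $a$, $k$, $\Theta$ and other fixed quantities. In expressions for exponents, such as $4k-O(k^{2/3})$, they are absolute.

## 2 Preliminaries

The following reductions are standard.

**Lemma 2.1.**

(a) *If $r\ge1$ and $K(G,G')\gtrsim W_1^r(G,G')$ on $\mathcal O_k$, then $R_n\lesssim n^{-1/(2r)}$.*

(b) *Let $M,r>0$. Suppose that for all small $L>0$ there are $G,G'\in\mathcal O_k$ with $h(p_G,p_{G'})\lesssim L^M$ and $W_1(G,G')\gtrsim L^{M/r}$. Then $R_n\gtrsim n^{-1/(2r)}$.*

*Proof.* For (a), let $\widehat G$ minimize, to within $1/n$, the Kolmogorov distance to the empirical distribution (Deely and Kruse, 1968). The Dvoretzky–Kiefer–Wolfowitz inequality gives $E_GK(\widehat G,G)\lesssim n^{-1/2}$. Now apply Jensen's inequality. Part (b) is Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), with $L$ a small multiple of $n^{-1/(2M)}$. ∎

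## 3 Inverse bounds and the location-exponential class

**Theorem 3.1 (Uniform inverse bounds).** *For all $G,G'\in\mathcal O_k$,*
$$V(p_G,p_{G'})\ge K(G,G')\gtrsim W_1^r(G,G'),$$
*and hence $R_n\lesssim n^{-1/(2r)}$, in each of the following cases:*

(a) *$a>0$ and $r=2k(2k+a+1)$;*

(b) *$a$ is a positive integer and $r=a(2k-1)$;*

(c) *$a=2$ and $r=4k-\lfloor2\sqrt k\rfloor$.*

**Corollary 3.1 (Location-exponential mixtures).** *If $a=1$, then $R_n\asymp n^{-1/(4k-2)}$ for every $k\geq 1$.*

*Proof.* The upper bound is Theorem 3.1(b). The lower bound uses the familiar moment-matching construction.

Put weights $(-1)^i\binom{2k-1}{i}2^{2-2k}$ at the points $(\theta_-,b_-+iL)$, $0\le i<2k$. Let $G,G'$ be the positive and negative parts, so that $W_1(G,G')\ge L$. The density difference is a finite difference of order $2k-1$ in $b$. With $y=x-\theta_->0$, it is $O(L^{2k-1}(1+y)^{2k}e^{-b_-y})$, while $p_{G'}\gtrsim e^{-(b_-+2kL)y}$. Hence $h\lesssim L^{2k-1}$, and Lemma 2.1(b) applies. ∎

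**Remark.** Theorem 4.4 of Ho and Nguyen (2015) concerns a fixed $G_0$ with $k_0\ge2$ atoms. It asserts that, for every $r\geq1$, the ratio $V/W_1^r$ has lower limit zero as $G\to G_0$ through measures with $k_0$ atoms. Such measures eventually lie in a compact rectangle, on which their scale parameter $1/b$ and our $b$ give equivalent metrics. Theorem 3.1(b) therefore contradicts the assertion at $r=2k_0-1$. Their proof uses a Taylor expansion in $\theta$ that is not valid for $x$ between the old and the new location.

## 4 Lower bounds for the other shapes

For $x>\theta$, the function $\varphi=(x-\theta)^{a-1}e^{-b(x-\theta)}$ satisfies $\partial_b(\partial_\theta\varphi-b\varphi)=(a-1)\varphi$. Equivalently,
$$(a-1)\int_{b_1}^{b_2}\varphi\,db=\Big[\partial_\theta\varphi-b\varphi\Big]_{b=b_1}^{b=b_2}.\tag{4.1}$$
At $a=1$ the bracket vanishes, which is the identity noted by Ho and Nguyen. At any other shape, (4.1) writes a continuous mixture as a limit of signed combinations of four kernels.

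**Theorem 4.1 (Every non-exponential shape).** *There are absolute constants $C$ and $k_*$ such that, for every $a\in(0,\infty)\setminus\{1\}$ and every $k\ge k_*$,*
$$R_n\gtrsim n^{-1/(2r)},\qquad r=4k-Ck^{2/3}.$$

**Corollary 4.1 (Shape two).** *For $a=2$ and $k\ge k_*$,*
$$n^{-1/(8k-2Ck^{2/3})}\lesssim R_n\lesssim n^{-1/(8k-2\lfloor2\sqrt k\rfloor)}.$$
*In particular, there are no constants $\alpha,\beta$ such that $R_n=n^{-1/(\alpha k+\beta)+o(1)}$ for all large $k$.*

Indeed, the two bounds would force $\alpha=8$, and then $\beta\le-2\lfloor2\sqrt k\rfloor$ for all large $k$.

**Theorem 4.2 (Large shapes).** *There are absolute constants $C$ and $a_*$ such that, for every $a\ge a_*$ and every $k\ge k_*(a)$,*
$$R_n\gtrsim n^{-1/(2r)},\qquad r=(6-Ca^{-1/3})k.$$

**Proposition 4.1 (Two components).** *If $k=2$, $a>2$ and $a\ne8$, then $R_n\gtrsim n^{-1/\min(a+4,\,12)}$.*

**Remarks.**

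(i) The multiplicative constants depend on $a$. The jump at $a=1$ concerns the exponent as $n\to\infty$, not the risk at a fixed sample size.

(ii) The measures in Theorems 4.1 and 4.2 vary with $n$ and have some weights tending to zero. These theorems make no claim about pointwise rates or about models with a weight floor.

(iii) The leading constant in $k$ is determined here only for $a=1$ and $a=2$. For $a=2$ the exact size of the second-order term remains open. For non-integer $a$ we have not proved that an exponent linear in $k$ is attainable.

## 5 Proofs

### 5.1 Inverse bounds

Both sides of the inequality in Theorem 3.1 are continuous in the atoms. We may therefore assume that the $N\le2k$ atoms $\eta_i=(\theta_i,b_i)$ of $G-G'$ have distinct rates. Write
$$d\mu=b^a\,d(G-G'),\qquad\mu=\sum_{i=1}^Nw_i\delta_{\eta_i},\qquad F=p_G-p_{G'},\qquad K=K(G,G').$$
For $J\subset[N]=\{1,\dots,N\}$, let $Z_J$ be the number of sign changes of $(w_i)_{i\in J}$ in order of increasing rate. Note that $Z_J$ is monotone under inclusion.

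For $g>0$, a *location $g$-cluster* is a class of the equivalence relation on $[N]$ generated by $|\theta_i-\theta_j|<g$. *Rate $g$-clusters* are defined in the same way. In the relevant coordinate, each cluster has diameter at most $Ng$, and different clusters are at least $g$ apart. A *$g$-cell* is a nonempty intersection of a location $g$-cluster and a rate $g$-cluster.

For a small constant $g_0\le1$, to be chosen later, put
$$\Delta=\sup\{g|\mu(C)|:0<g\le g_0,\ C\text{ a }g\text{-cell}\}.$$

**Lemma 5.1.** *If $C$ is a $g$-cell with $g\le g_0$, $i\in C$, and $\psi$ is Lipschitz on $\Theta$, then*
$$\Big|\int_C\psi\,d\mu-\psi(\eta_i)\mu(C)\Big|\le N^3\Delta\operatorname{Lip}(\psi).\tag{5.1}$$
*Moreover, $W_1(G,G')\lesssim\Delta/g_0$.*

*Proof.* As the scale increases from $0$ to $g$, the cell $C$ is built from singletons in fewer than $N$ mergers. Choose a representative atom in every cell, taking $\eta_i$ for $C$.

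Suppose that some $g'$-cells merge just above scale $g'$. Their union has diameter at most $Ng'$, and each has mass at most $\Delta/g'$ in absolute value. Moving their masses to the new representative changes the integral of $\psi$ by at most $N^2\Delta\operatorname{Lip}(\psi)$. Summing over the mergers proves (5.1).

By Kantorovich duality, $W_1(G,G')=\int\psi\,d\mu$ for some $\psi$ whose supremum norm and Lipschitz constant are $O(1)$. Apply (5.1) to each $g_0$-cell. ∎

Fix $g\le g_0$, a location $g$-cluster $J^*$ and a rate $g$-cluster $B$ such that $m:=|\mu(J^*\cap B)|\ge\Delta/(2g)$. Since $m\lesssim1$, we have $g\gtrsim\Delta$. Hence
$$\Delta\le2g_0m,\qquad mg^r\gtrsim\Delta^r\gtrsim W_1^r(G,G')\quad(r\ge1).\tag{5.2}$$

**Lemma 5.2.** *Let $a>0$ and let $1\le z\le 2k$ be an integer. If $J$ is a location $g$-cluster with $Z_J<z$, then*
$$K\gtrsim\big(|\mu(J\cap B)|\,g^z\big)^{z+a+1}.$$

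*Proof.* **Step 1.** We show that, for a location $\ell$-cluster $J'$ with $\ell\le1$ and an integer $0\le p\le z$,
$$\Big|\sum_{i\in J'}w_ib_i^p\Big|\lesssim K\ell^{-a-p}+\ell.\tag{5.3}$$

Take a smooth $\chi$ that equals 1 near the convex hull of the locations in $J'$, vanishes outside its $\ell/2$-neighborhood, and has $v$-th derivative $O(\ell^{-v})$ for each $v$. Write $\chi(x)=\int e^{-\mathrm i\omega x}\check\chi(\omega)\,d\omega$, so that $\|\check\chi\|_\infty\lesssim\ell$. Using principal powers, set
$$\psi(x)=\int(\mathrm i\omega)^{a+p}e^{-\mathrm i\omega x}\check\chi(\omega)\,d\omega .$$

We claim that $\|\psi'\|_1\lesssim\ell^{-a-p}$. By translation and scaling it suffices to treat $\ell=1$ with $\chi$ supported near the origin. Then $(\mathrm i\omega)^{a+p+1}\check\chi$ and its derivative are bounded in $L^2$, so its Fourier transform is bounded in $L^1$. Integration by parts now gives $|\int F\psi|\lesssim K\ell^{-a-p}$.

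On the other hand,
$$\int F\psi=\sum_iw_i\int\frac{(\mathrm i\omega)^{a+p}}{(b_i+\mathrm i\omega)^a}\,e^{-\mathrm i\omega\theta_i}\check\chi(\omega)\,d\omega,$$
and, uniformly in $b\in[b_-,b_+]$,
$$\frac{(\mathrm i\omega)^{a+p}}{(b+\mathrm i\omega)^a}=\sum_{v=0}^p\binom{-a}{v}b^v(\mathrm i\omega)^{p-v}+\binom{-a}{p+1}\frac{b^{p+1}}{1+\mathrm i\omega}+O\Big(\frac1{1+\omega^2}\Big).$$
All derivatives of $\chi$ of positive order vanish at every $\theta_i$. The polynomial part therefore contributes $\binom{-a}{p}b_i^p1(i\in J')$. The next term contributes a bounded multiple of $\int_0^\infty e^{-y}\chi(\theta_i+y)\,dy=O(\ell)$. The remainder also contributes $O(\ell)$. Since $\binom{-a}{p}\ne0$, (5.3) follows.

**Step 2.** Put $m_J=|\mu(J\cap B)|$, which we may assume positive, and let $\ell\le g$. Some location $\ell$-cluster $J'\subset J$ has $|\mu(J'\cap B)|\ge m_J/N$. On $[b_--1,b_++1]$ define
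$$T(y)=\sum_{i\in J',\,b_i>y}w_i.$$
Taking partial sums does not increase the number of sign changes. So there is a monic polynomial $\Pi$ of degree less than $z$, with all roots in this interval, such that $T\Pi$ has constant sign.

The function $T$ is constant on each of the two intervals of length $g$ adjacent to the convex hull of the rates in $B$. On one of them $|T|\ge m_J/(2N)$. Hence $|\int T\Pi|\gtrsim m_Jg^z$.

Also $\int T\Pi=\sum_{i\in J'}w_i\int_{b_--1}^{b_i}\Pi$, which is a bounded linear combination of the moments in (5.3). Thus
$$m_Jg^z\lesssim K\ell^{-a-z}+\ell.$$
Take $\ell$ to be a small constant multiple of $m_Jg^z$. ∎

**PROOF OF THEOREM 3.1.** Part (a) follows from (5.2) and Lemma 5.2, with $J=J^*$ and $z=2k$. From now on let $a$ be an integer.

**Step 1.** For $J\subset[N]$ put
$$H_J(x)=\sum_{i\in J}w_i\frac{(x-\theta_i)^{a-1}}{(a-1)!}e^{-b_i(x-\theta_i)},\qquad Q_J(\zeta)=\prod_{i\in J}(\zeta+b_i)^a .$$
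Then $Q_J(d/dx)H_J=0$.

Suppose that $F=H_J$ on an interval $I$ of length $\ell\le1$. We claim that
$$|H_J^{(p)}(x)|\lesssim K\ell^{-1-p}\quad\text{for }p\le2ak\text{ and }\operatorname{dist}(x,I)\le N\ell.\tag{5.4}$$
Rescale $I$ to unit length. The coefficients of the differential equation stay in a compact set. A nonzero solution cannot have zero integral over every subinterval. By compactness, its initial data are therefore bounded by a constant times the largest such integral. Before rescaling these integrals are at most $2K$, which proves (5.4).

Let $J$ be a location $g$-cluster, and let $J_-$ be the set of indices located to its left. On the intervals of length $g$ just before and just after $J$, the function $F$ equals $H_{J_-}$ and $H_{J_-\cup J}$ respectively. Apply (5.4) to both at a location in $J$ and subtract. Then use the differential equation to move to $x=0$. For the full index set, apply (5.4) on $(\theta_+,\theta_++1)$ instead.

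Writing $D_J=\max_{p<a|J|}|H_J^{(p)}(0)|$, we obtain
$$D_J\lesssim Kg^{-a|J|}\ \text{ for a location $g$-cluster }J,\qquad D_{[N]}\lesssim K.\tag{5.5}$$

**Step 2.** The Laplace transform $\int_0^\infty e^{-\zeta x}H_J(x)\,dx$ equals $P_J(\zeta)/Q_J(\zeta)$, where $P_J$ is a real polynomial with coefficients $O(D_J)$. For $i\in J$, its principal part at $-b_i$ is that of $w_ie^{-\theta_i\zeta}(\zeta+b_i)^{-a}$.

Fix $i_0\in J^*\cap B$ and put $\beta=b_{i_0}$. Let $\mathcal C$ be the boundary of the complex $g/2$-neighborhood of the convex hull of $\{-b_i:i\in B\}$. It has length $O(g)$. On it, $|\zeta+\beta|\lesssim g$ and $|\zeta+b_i|\ge g/2$ for all $i$. Define
$$\Lambda(J)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(\zeta+\beta)^{a-1}\frac{P_J(\zeta)}{Q_J(\zeta)}\,d\zeta=\sum_{i\in J\cap B}w_i\psi(\eta_i),$$
where
$$\psi(\theta,b)=\operatorname*{Res}_{\zeta=-b}\frac{(\zeta+\beta)^{a-1}e^{-\theta\zeta}}{(\zeta+b)^a}.$$
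The function $\psi$ has bounded supremum norm and Lipschitz constant, and $\psi(\theta,\beta)=e^{\beta\theta}$. By (5.1) and (5.2), for small $g_0$,
$$|\Lambda(J^*)|\ge cm,\qquad|\Lambda(J)|\lesssim|\mu(J\cap B)|+g_0m\tag{5.6}$$
for every location $g$-cluster $J$. The constants here do not depend on $g_0$.

**Step 3.** The contour integral gives $|\Lambda(J)|\lesssim D_Jg^{a-a|J|}$. By (5.5),
$$|\Lambda(J)|\lesssim Kg^{-a(2k-1)}\tag{5.7}$$
if $J=[N]$, or if $J$ is a location $g$-cluster with $|J|\le k$.

If $|J^*|>k$, then every other location cluster has fewer than $k$ elements, and we use
$$\Lambda(J^*)=\Lambda([N])-\sum_{J\ne J^*}\Lambda(J).\tag{5.8}$$
In either case $m\lesssim Kg^{-a(2k-1)}$. Together with (5.2), this proves (b).

**Step 4.** Let $a=2$. Comparing the leading coefficients at a double pole gives
$$P_J(-b_i)=w_ie^{b_i\theta_i}\prod_{l\in J\setminus\{i\}}(b_l-b_i)^2,\qquad i\in J.$$
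So $P_J(-b_i)$ has the sign of $w_i$. It follows that $P_J$ has $Z_J$ real zeros lying in different gaps between consecutive poles.

Assign to such a zero $\zeta_0$ the right endpoint of its gap if $\zeta_0\ge-\beta$, and the left endpoint otherwise. This assignment is injective. The assigned pole $-b_i$ satisfies $|\zeta_0+\beta|\le|b_i-\beta|$, so $|\zeta-\zeta_0|\lesssim|\zeta+b_i|$ on $\mathcal C$.

After these $Z_J$ linear factors are divided out of $P_J$, the coefficients are still $O(D_J)$. Hence (5.7) improves, for the same sets $J$, to
$$|\Lambda(J)|\lesssim Kg^{-(4k-2-Z_J)}.\tag{5.9}$$

**Step 5.** Put $z=\lfloor2\sqrt k\rfloor-2$ and $r=4k-2-z$. If $z=0$, then (c) is (b). Otherwise note that $(z+2)^2\le4k$, so $z(z+3)\le r$.

Suppose first that some location $g$-cluster $J$ has $Z_J<z$ and $|\Lambda(J)|\ge cm/(2N)$. For small $g_0$, (5.6) gives $|\mu(J\cap B)|\gtrsim m$. Lemma 5.2 and (5.2) then give $K\gtrsim W_1^{z(z+3)}\gtrsim W_1^r$.

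If there is no such cluster, then $Z_{[N]}\ge Z_{J^*}\ge z$. When $|J^*|\le k$, (5.9) gives $m\lesssim Kg^{-r}$. When $|J^*|>k$, use (5.8). The clusters with $Z_J<z$ contribute at most $cm/2$ in total, and (5.9) bounds all the other terms. Again $m\lesssim Kg^{-r}$, and (5.2) proves (c). ∎

### 5.2 From cancellation to a lower bound

After translating the locations, assume that $(0,b_0)$ is an interior point of $\Theta$. For a finitely supported signed measure $\nu$ in the variables $(\tau,\epsilon)$, define
$$F_\nu(y)=\int(y-\tau)_+^{a-1}e^{\epsilon y}\,d\nu,\qquad\Phi_\nu(y)=\int(1-\tau/y)^{a-1}e^{\epsilon y}\,d\nu=\sum_{p\in\mathbb Z}\gamma_p(\nu)y^p .$$
The Laurent series converges for complex $|y|>\max|\tau|$. For real $y>\max|\tau|$ we have $F_\nu(y)=y^{a-1}\Phi_\nu(y)$. In terms of the bounded sequence $c_v=(-1)^v\binom{a-1}{v}$,
$$\gamma_p(\nu)=\int\sum_{v\ge\max(0,-p)}c_v\frac{\tau^v\epsilon^{p+v}}{(p+v)!}\,d\nu.\tag{5.10}$$

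**Definition 5.1.** Let $3\le q<M$ and $k_1\geq 1$ be integers, and let $A\ge1$. Consider signed measures $\nu_{\xi,s}$, indexed by small $s>0$ and by $\xi$ in a closed ball of $\mathbb R^{M-q}$, whose atoms and weights are continuous in $\xi$. They form a *$(k_1,q,M,A)$-core* if the following hold, uniformly in $\xi$.

* (C1) There are at most $k_1$ atoms of each sign. They satisfy $|\tau|\le s$ and $\epsilon=O(1)$, and $\|\nu_{\xi,s}\|=O(s^{-A})$.
* (C2) For $1\le p<M$, the coefficient $\gamma_p(\nu_{\xi,s})$ converges as $s\to0$ to a smooth function $\gamma_p^0(\xi)$.
* (C3) At the center of the ball, the map $(\gamma^0_p)_{q\le p<M}$ vanishes and has invertible Jacobian, and $(\gamma^0_{q-2},\gamma^0_{q-1})\ne(0,0)$.

**Proposition 5.1.** *Suppose a $(k_1,q,M,A)$-core is given. Let $j$ be an integer with $2\le j<q-2$, and assume one of the following:*

* (I) *every atom of the core has $\tau\in\{0,s\}$;*
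* (II) *$j\le a-1$.*

*Put*
$$\rho=1+\frac M{j-1},\qquad\kappa=\frac{2A\rho}{q-j-2}.$$
*If $k\ge k_1+2j+q+1$, then $R_n\gtrsim n^{-1/(2r)}$ with $r=M/(1+\kappa)$.*

*Proof.* Let $L\to0$ and set $s=L^\rho$, $t=L^\kappa$. By the choice of $\kappa$,
$$U:=s^{-A}t^{-j}=o(t^{2-q}).\tag{5.11}$$
Shrink the ball so that $|\gamma_{q-2}^0|+|\gamma_{q-1}^0|$ is bounded away from zero.

**Step 1: atoms that suppress the endpoint singularities.** We add at most $2j$ atoms to $\nu=\nu_{\xi,s}$ and call the result $\nu_1$.

In case (I), for each $\tau_0\in\{0,s\}$ we add atoms at $(\tau_0,lt)$, $0\le l<j$. Their weights are chosen so that
$$E_{\tau_0}(y)=\int_{\tau=\tau_0}e^{\epsilon y}\,d\nu_1$$
has a zero of order at least $j$ at $y=\tau_0$. This is a Vandermonde system at scale $t$, and its solution is $O(U)$.

In case (II), we add atoms at $(ls/j,0)$, $0\le l\le j$, so that $\gamma_{-v}(\nu_1)=0$ for $0\le v\le j$. For these $v$ we have $c_v\ne0$ and $\gamma_{-v}(\nu)=O(s^{v-A})$. The Vandermonde system at scale $s$ therefore has a solution of size $O(s^{-A})$.

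In both cases $\|\nu_1\|=O(U)$, and by (5.10),
$$\gamma_p(\nu_1)=\gamma_p(\nu)+O(Ut^p),\qquad1\le p<M.\tag{5.12}$$

**Step 2: atoms that carry the Wasserstein distance.** Let $\nu_2$ be the measure on the points $(0,lt)$, $0\le l<q$, determined by
$$\gamma_0(\nu_2)=0,\qquad\gamma_p(\nu_2)=-\gamma_p(\nu_1)\quad(1\le p<q).$$
Then $\|\nu_2\|\asymp\max_{1\le p<q}t^{-p}|\gamma_p(\nu_1)|$. By (5.11), the error in (5.12) is $o(1)$ for $p\ge q-2$. Hence
$$t^{2-q}\lesssim\|\nu_2\|\lesssim t^{1-q},\qquad\|\nu_1\|=o(\|\nu_2\|).\tag{5.13}$$
In particular, $\gamma_p(\nu_2)=O(t)$ for $q\le p<M$.

The continuous maps $\xi\mapsto(\gamma_p(\nu_1+\nu_2))_{q\le p<M}$ therefore converge uniformly to $(\gamma_p^0)_{q\le p<M}$. By (C3) and Brouwer degree, they have a zero for all small $L$. Fix such a zero and put
$$\bar\nu=\frac{\nu_1+\nu_2}{\|\nu_2\|},\qquad\bar\nu_1=\frac{\nu_1}{\|\nu_2\|}.$$
Then $\gamma_p(\bar\nu)=0$ for $1\le p<M$.

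**Step 3: the size of $F_{\bar\nu}$.** For any $\nu$ write
$$\Phi^+_\nu(y)=\sum_{p\ge1}\gamma_p(\nu)y^p,\qquad S_\nu(y)=F_\nu(y)-y_+^{a-1}\Phi_\nu^+(y).$$
By (5.10), $|\gamma_p(\bar\nu)|\le C^p/p!$ for $p\ge1$. Thus $|\Phi^+_{\bar\nu}(y)|\lesssim y^Me^{Cy}$ for $y\ge0$.

Since $S_{\nu_2}=0$, we have $S_{\bar\nu}=S_{\bar\nu_1}$. We estimate this function using Cauchy's inequalities for $\Phi_{\bar\nu_1}$, on $|y|=2s$ for $p\le0$ and on $|y|=4s$ for $p\ge1$. Recall that $\|\bar\nu_1\|\le1$, and note that
$$S_{\bar\nu_1}(y)=y^{a-1}\sum_{p\le0}\gamma_p(\bar\nu_1)y^p\qquad(y\ge3s).$$

In case (I), the zeros of $E_0$ and $E_s$ give $|\Phi_{\bar\nu_1}|\lesssim s^j$ on both circles. For $y\ge3s$ this yields $|S_{\bar\nu_1}|\lesssim s^jy^{a-1}$. For $|y|\le3s$ we have $|F_{\bar\nu_1}|\lesssim s^{a-1+j}$ and $y_+^{a-1}|\Phi^+_{\bar\nu_1}|\lesssim s^{j-1}|y|^a$. Thus $|S_{\bar\nu_1}(y)|\lesssim s^{j-1}(s+|y|)^a$.

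In case (II), $|\Phi_{\bar\nu_1}|\lesssim1$ on both circles, and its coefficients of orders $-j,\dots,0$ vanish. Thus $|S_{\bar\nu_1}|\lesssim s^jy^{a-1-j}$ for $y\ge3s$, and $|S_{\bar\nu_1}|\lesssim s^{a-1}$ for $|y|\le3s$.

In both cases,
$$L^{1-a}|S_{\bar\nu}(Lx)|\lesssim(s/L)^{j-1}(1+|x|)^a=L^M(1+|x|)^a.$$
Therefore
$$L^{1-a}|F_{\bar\nu}(Lx)|\lesssim L^M(1+|x|)^{M+a}e^{CL|x|}\,1(x\ge-s/L).\tag{5.14}$$

**Step 4: the mixing measures.** Send each atom $(\tau,\epsilon)$ of $\bar\nu$ to $(\theta,b)=(\tau/L,\,b_0-L\epsilon)$, which lies in $\Theta$ for small $L$. Multiply its weight by $c\,\Gamma(a)b^{-a}e^{-b\theta}$. Here $c>0$ is a constant small enough that the resulting measure $\mu$ has $\|\mu\|\le1/2$. Then
$$p_\mu(x):=\int f(x|\theta,b)\,d\mu=c\,e^{-b_0x}L^{1-a}F_{\bar\nu}(Lx).$$

Let $\eta_*=(\theta_-,b_0)$ and $f_*=f(\cdot|\eta_*)$. Define
$$G=\mu^++(1-\|\mu^+\|)\delta_{\eta_*},\qquad G'=\mu^-+(1-\|\mu^-\|)\delta_{\eta_*}.$$
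Each has at most $k_1+2j+q+1\le k$ atoms.

We have $p_G-p_{G'}=p_\mu-(\int p_\mu)f_*$ and $p_{G'}\ge f_*/2$. On the support of $p_\mu$, also $f_*\gtrsim(1+|x|)^{-1}e^{-b_0x}$. By (5.14),
$$h^2(p_G,p_{G'})\le\int\frac{(p_G-p_{G'})^2}{p_{G'}}\le2\int\frac{p_\mu^2}{f_*}\lesssim L^{2M}.$$

Some atom of $\nu_2/\|\nu_2\|$ has weight at least $1/q$ in absolute value. Let $\eta$ be its image. The 1-Lipschitz function $(Lt-\|\cdot-\eta\|)_+$ vanishes at $\eta_*$ and at the images of the other atoms of $\nu_2$. The remaining atoms have total mass $o(1)$ by (5.13). Hence $W_1(G,G')\gtrsim Lt=L^{1+\kappa}$, and Lemma 2.1(b) applies. ∎

### 5.3 Quadrature in the rates

Put $e_{\pm1}=1$, $e_0=-2$, and $I_p=\int_{-1}^1\operatorname{sgn}(x)x^p\,dx$. Then
$$\sum_le_l=\sum_lle_l=0,\qquad\sum_le_ll^{p+1}=(p+1)I_p\quad(p\geq0).\tag{5.15}$$

For odd $q\geq1$, the Gauss rule with $2m$ nodes for the weight $|x|^q$ on $[-1,1]$ is exact in degrees below $4m$ (Szegő, 1975, Section 3.4). Its weights $\lambda_i$ are positive and its nodes $x_i$ are distinct. The rule is symmetric, so the nodes are nonzero. The numbers $u_i=\lambda_i/x_i^q$, of which $m$ are positive and $m$ are negative, satisfy
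$$\sum_{i=1}^{2m}u_ix_i^p=I_p,\qquad q\le p<q+4m.\tag{5.16}$$

**PROOF OF THEOREM 4.1.**

**Step 1.** Since $a\ne1$, we have $c_1=1-a\ne0$. Let $q\ge3$ be odd. For $\xi=(u_i,x_i)_{i\le2m}$ near the values above, define
$$\nu_{\xi,s}=\sum_{i=1}^{2m}u_i\delta_{(0,x_i)}-\frac1{c_1s}\sum_{l=-1}^1e_l\big(\delta_{(s,l)}-\delta_{(0,l)}\big).$$
The second sum is a discrete form of (4.1). Condition (C1) holds with $k_1=m+3$ and $A=1$. By (5.10) and (5.15), condition (C2) holds with
$$p!\,\gamma_p^0(\xi)=\sum_iu_ix_i^p-I_p .$$

**Step 2.** We check (C3) with $M=q+4m$. The required coefficients vanish by (5.16). A linear relation among the rows of the Jacobian would give a nonzero polynomial $x^qP(x)$, with $\deg P<4m$, that has a double zero at each of the $2m$ nonzero nodes. This is impossible.

Let $\omega(x)=\prod_i(1-x/x_i)$, which is an even polynomial. Then $(1-\omega^2)/x^2$ is a polynomial of degree $4m-2$ that equals $x_i^{-2}$ at $x_i$. Applying the Gauss rule to it gives
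$$(q-2)!\,\gamma_{q-2}^0=-\int_{-1}^1|x|^{q-2}\omega(x)^2\,dx\ne0.$$

**Step 3.** Apply Proposition 5.1, case (I), with
$$j=\lceil k^{2/3}\rceil,\qquad q=2j+3,\qquad m=k-4j-7.$$
For large $k$ we have $m\ge1$ and $k_1+2j+q+1=k$. Moreover,
$$M=4k-14j-25,\qquad\rho=O(k^{1/3}),\qquad\kappa=\frac{2\rho}{j+1}=O(k^{-1/3}).$$
None of these numbers depends on $a$, and $M/(1+\kappa)\ge4k-Ck^{2/3}$. ∎

### 5.4 Quadrature in both parameters

Let $\mathcal L_m$ be the space of real Laurent polynomials $P=\sum_{-2m<p<4m}P_py^p$. It has dimension $6m-1$. The next lemma produces all of them with $2m+12$ atoms.

**Lemma 5.3.** *Let $m\geq1$ and $2m\le a$. For $P$ in a fixed bounded subset of $\mathcal L_m$ and all small $s$, there are measures $\nu_{P,s}$ with the following properties. Their atoms and weights are continuous in $P$. They satisfy (C1) with $k_1=m+6$ and $A=4m+3$. Finally,*
$$\Phi_{\nu_{P,s}}(y)=P(y)+O(s^{1/2})\quad\text{uniformly on }|y|=1.$$

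*Proof.* Consider
$$\begin{aligned}\nu=\sum_{i=1}^{2m}u_i\delta_{(s^2z_i,\,sx_i)}&-\frac1{c_1s^3}\sum_{l=-1}^1e_l\big(\delta_{(s^2,\,ls)}-\delta_{(0,\,ls)}\big)\\&+\frac1{as^3}\sum_{l=-1}^1e_l\big((1-ls^3)\delta_{(ls^2,\,s)}-\delta_{(ls^2,\,0)}\big).\end{aligned}$$
For $p\ge0$ put $\alpha_p=s^{-p}\gamma_p(\nu)$ and $\alpha_{-p}=s^{-2p}\gamma_{-p}(\nu)$. A unit atom at $(s^2z,sx)$ contributes to these two quantities, respectively,
$$\sum_{v\ge0}c_v\frac{s^{3v}z^vx^{p+v}}{(p+v)!}\qquad\text{and}\qquad\sum_{v\ge0}c_{p+v}\frac{s^{3v}z^{p+v}x^v}{v!}.$$
By (5.15), the terms of order $s^{-3}$ cancel. Each $\alpha_p$ therefore extends analytically to $s=0$, and $|\alpha_p|\le C^{|p|+1}$ for bounded $(u,x,z)$.

Using (5.15) and the identity $(p+1)(c_{p+1}-c_p)=-ac_p$, we find that at $s=0$
$$\alpha_p=\frac1{p!}\Big(\sum_iu_ix_i^p-I_p\Big)\quad(p\ge0),\qquad\alpha_{-p}=c_p\Big(\sum_iu_iz_i^p-I_p\Big)\quad(p\ge1).$$

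Take $(u_i,x_i)$ from (5.16) with $q=1$, and set $z_i=x_i$. By symmetry, (5.16) also holds for $p=0$. So $\alpha_p=0$ for $-2m<p<4m$ at this point.

The Jacobian of these $6m-1$ functions with respect to $(u,x,z_1,\dots,z_{2m-1})$ is block triangular. Up to nonzero factors, its diagonal blocks are a confluent Vandermonde matrix and a Vandermonde matrix. Here we use that $c_p\ne0$ for $p\le2m-1\le a-1$. Hence the Jacobian is invertible.

We now impose $\gamma_p(\nu)=s^{4m-1/2}P_p$ for $-2m<p<4m$. The corresponding values of $\alpha_p$ are $O(s^{1/2})$. The implicit function theorem therefore gives a solution that is continuous in $P$.

Put $\nu_{P,s}=s^{1/2-4m}\nu$. The absolute values of its remaining Laurent coefficients sum to at most
$$s^{1/2-4m}\Big(\sum_{p\ge4m}C^{p+1}s^p+\sum_{p\ge2m}C^{p+1}s^{2p}\Big)=O(s^{1/2}).$$
The bounds in (C1) follow from the formula for $\nu$. ∎

**PROOF OF THEOREM 4.2.**

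**Step 1.** Fix integers $d\geq1$ and $q\ge3$, and put $D=d(6m-1)$. For $P^{(1)},\dots,P^{(d)}\in\mathcal L_m$, translate $\nu_{P^{(l)},s}$ by $l$ in the variable $\epsilon$, and add the resulting measures. The function $\Phi$ of the sum converges uniformly on $|y|=1$ to
$$\sum_{l=1}^dP^{(l)}(y)e^{ly}=\sum_p\gamma_p^0y^p .$$

We claim that the linear map from $\mathcal L_m^d$ to the $D$ coefficients $\gamma^0_{q-1},\dots,\gamma^0_{q+D-2}$ is bijective. Suppose these coefficients vanish. The function $y^{2m-1}\sum_lP^{(l)}(y)e^{ly}$ solves a constant-coefficient differential equation of order $D$, and $D$ consecutive Taylor coefficients of it vanish. One of its derivatives therefore has zero initial data and vanishes identically. Since the exponents $l$ are distinct and nonzero, all $P^{(l)}$ are zero. This proves the claim.

Fix $\gamma^0_{q-1}=1$, put $M=q+D-1$, and use $\xi=(\gamma_p^0)_{q\le p<M}$, near zero, as coordinates. We obtain a $(d(m+6),\,q,\,M,\,4m+3)$-core.

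**Step 2.** Apply Proposition 5.1, case (II), with
$$j=\lfloor a\rfloor-1,\qquad m=\lfloor a^{1/3}\rfloor,\qquad q=\lceil k/m\rceil,\qquad d=\Big\lfloor\frac{k-q-2j-1}{m+6}\Big\rfloor .$$
Its hypotheses hold when $a$ is large and $k$ is large in terms of $a$. As $k\to\infty$ with $a$ fixed,
$$\frac Mk\to\frac1m+\Big(1-\frac1m\Big)\frac{6m-1}{m+6}=6-O(a^{-1/3}),$$
$$\limsup\kappa\le\frac{12m(4m+3)}{j-1}=O(a^{-1/3}).$$
Hence $M/(1+\kappa)\ge(6-Ca^{-1/3})k$ for all large $k$. ∎

### 5.5 Two components

**PROOF OF PROPOSITION 4.1.** Let $\nu=\nu^+-\nu^-$, where
$$\nu^+=\delta_{(t,t)}+\delta_{(-t,-t)},\qquad\nu^-=\lambda\big(\delta_{(\alpha t,-\beta t)}+\delta_{(-\alpha t,\beta t)}\big).$$
By (5.10), the coefficients $\gamma_p(\nu)$ with odd $p$ vanish. For $(\lambda,\alpha,\beta)$ near $(1,1,1)$,
$$\gamma_0=2(1-\lambda)+O(t^2),\qquad t^{-2}\gamma_2=1-\lambda\beta^2+O(t^2),\qquad t^{-2}\gamma_{-2}=2c_2(1-\lambda\alpha^2)+O(t^2).$$
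These expressions are analytic in $(\lambda,\alpha,\beta,t^2)$, and $c_2\ne0$. By the implicit function theorem, all three vanish for some $\lambda,\alpha,\beta=1+O(t^2)$.

For this choice, (5.10) gives $|\gamma_p|\lesssim t^2(2t)^p/p!$ and $|\gamma_{-p}|\lesssim t^2(2t)^p$ for $p\ge4$. Hence
$$|F_\nu(x)|\lesssim t^2x^{a-1}\big((t/x)^4+(tx)^4e^{2tx}\big),\qquad x\ge3t.$$

We bound $\int(\sqrt{F_{\nu^+}}-\sqrt{F_{\nu^-}})^2e^{-b_0x}\,dx$ on three regions.

* For $x\ge3t$ we have $F_{\nu^+}\ge x^{a-1}e^{-tx}$. The contribution is $O\big(t^{12}+t^{12}\int_t^1x^{a-9}dx\big)=O(t^{\min(a+4,12)})$.
* For $0\le x\le3t$, compare the atom at $\tau=\pm t$ with the one at $\tau=\pm\alpha t$. The locations differ by $O(t^3)$, and the weights and exponential factors are $1+O(t^2)$. So $F_\nu=O(t^{a+1})$, while $F_{\nu^+}\gtrsim t^{a-1}$. The contribution is $O(t^{a+4})$.
* For $x<0$, only the two left atoms matter. On $[-2t,t]$ the function $(x+t)_+^{(a-1)/2}$ has squared $L^2$ norm $O(t^a)$. Since $a>2$, its derivative has squared $L^2$ norm $O(t^{a-2})$. The contribution is $O(t^4t^a+t^6t^{a-2})=O(t^{a+4})$.

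The functions $e^{-b_0x}F_{\nu^\pm}$ have integrals bounded above and below. After normalization they are two-component mixture densities with atoms $(\tau,b_0-\epsilon)$, and they satisfy $h^2\lesssim t^{\min(a+4,12)}$. The supports of the two mixing measures are at distance at least $t$. Lemma 2.1(b) completes the proof. ∎
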